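# Oracally efficient estimation of an arbitrary autoregressive error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the error distribution of a causal autoregression can be estimated from residuals as well as from the unobserved errors, for every nondegenerate error law with mean zero. No density, no moment beyond the first and no bandwidth condition is needed. The coefficients are estimated by minimizing a multiscale distance from independence. The resulting simultaneous confidence band (SCB) is asymptotically exact for every continuous error law, whereas the band built from Yule–Walker residuals can have limiting coverage zero. Given a moment of order $3/2$ and an absolutely continuous component, the distance to the oracle is $O_p(n^{-3/4}\log^{1/2}n)$. No estimator improves this rate, even for Gaussian errors.

## 1. Introduction

Let $X_{1-p},\dots,X_n$ be observations from the AR($p$) model
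$$X_t=\phi^T\mathbf X_t+Z_t,\qquad \mathbf X_t=(X_{t-1},\dots,X_{t-p})^T,$$
whose errors $Z_t$ are i.i.d. with mean zero and distribution function $F$. An estimate of $F$ yields prediction intervals, and an SCB allows hypotheses about its shape to be tested.

An oracle who saw the errors could use their empirical distribution function $F_n$. It could also use the kernel estimator $\tilde F=F_n*K_h$, where $K$ is a probability density and $K_h=h^{-1}K(\cdot/h)$. The statistician has only
$$Z_t(\theta)=X_t-\theta^T\mathbf X_t,\qquad F_{n,\theta}(z)=n^{-1}\sum_{t=1}^nI\{Z_t(\theta)\le z\},\qquad\theta\in\mathbb R^p.$$
An estimator $\hat\theta$ of $\phi$ gives $\hat F_n=F_{n,\hat\theta}$ and $\hat F=\hat F_n*K_h$. Write $\|\cdot\|$ for the supremum norm and $d(G,G')=\|G-G'\|$. For every $K$ and $h$,
$$d(\hat F,\tilde F)\le d(\hat F_n,F_n).\tag{1.1}$$

Wang, Liu, Cheng and Yang [20, Theorem 2] proved the oracle property $d(\hat F,\tilde F)=o_p(n^{-1/2})$ for Yule–Walker residuals. Their assumptions include a positive bounded density that is Hölder of order $\beta>1/3$, a moment of order greater than $48/5$, a $C^2$ kernel, and $n^{-3/8}\ll h\ll n^{-1/(2+2\beta)}$.

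By (1.1), the theory of residual empirical processes sets a stronger benchmark. The relation $d(\hat F_n,F_n)=o_p(n^{-1/2})$ goes back to Boldin [3]. It holds for root-$n$ consistent estimators when the errors have finite variance and a uniformly continuous, a.e. positive density [13, 14]. See [1] for ARMA models and [16] for growing order. The closest work on irregular errors known to us is [6]. It treats discontinuous densities in linear regression, where uniform weak convergence can fail, by passing to a weaker metric.

We keep the uniform metric and remove smoothness and finite variance altogether. This requires replacing the Yule–Walker estimator, as Section 4 shows. Where $F$ is nearly linear, errors in the residuals average out because $\mathrm E\mathbf X_t=0$. Where it is not, a wrong coefficient creates detectable dependence between residuals and regressors. Our estimator looks for such dependence at all locations and scales.

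Minimizing a distance from independence is an idea of Manski [17], developed in [5]. Scale-dependent normalization is familiar from multiscale testing [9]. It is also known that irregular errors permit faster estimation of coefficients; see [8] for autoregression and [2, 7] for adaptive regression. The rate in Theorem 2 is of Bahadur–Kiefer type [12]; see [15] for such representations in autoregressions with smooth errors. Our contribution is the oracle property for all error laws, together with its optimal rate.

Section 2 states the results, Section 3 discusses implementation and Section 4 gives examples. All proofs are in the Appendix.

## 2. Asymptotic results

For a bounded function $g$, let $Q(g,\ell)=\sup_{|u-u'|\le\ell}|g(u)-g(u')|$. With $|\cdot|$ the Euclidean norm, define weights on $\mathbb R^p$ by
$$w_0(x)=e^{-|x|},\qquad w_j(x)=x_je^{-|x|}\quad(1\le j\le p),\qquad w_{p+1}(x)=1.$$
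Let $\mathbf X_t^\circ=n^{-2}\lfloor n^2\mathbf X_t\rfloor$, rounded coordinatewise. For $z\in\mathbb R$ and $b\in\mathbb R^p$, put
$$U_j(\theta;z,b)=\frac1n\sum_{t=1}^nw_j(\mathbf X_t)\Big[I\{Z_t(\theta)\le z+b^T\mathbf X_t^\circ\}-F_{n,\theta}(z+b^T\mathbf X_t^\circ)\Big].$$
From now on, $\hat\theta$ is a minimizer over $\mathbb R^p$ of
$$\Delta_n(\theta)=\sqrt n\,\sup_{j,z}|U_j(\theta;z,0)|+\sqrt{\frac n{\log n}}\,\sup_{j,z,y,b}\frac{|U_j(\theta;z+y,b)-U_j(\theta;z,0)|}{\{Q(F_{n,\theta},|y|+|b|)+n^{-1/2}\}^{1/2}}.\tag{2.1}$$

The first theorem uses only the conditions that define the model.

**(C1)** The $Z_t$ are i.i.d., $\mathrm E|Z_t|<\infty$, $\mathrm EZ_t=0$ and $P(Z_t=0)<1$.

**(C2)** $\{X_t\}$ is strictly stationary and causal: $1-\phi_1z-\dots-\phi_pz^p\ne0$ for $|z|\le1$.

**Theorem 1.** *Under (C1) and (C2),*
$$\sup_{K,h}d(\hat F,\tilde F)\le d(\hat F_n,F_n)=o_p(n^{-1/2}),$$
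*where the supremum is over all probability densities $K$ and all $h>0$. If $F$ has an atom, then $P(\hat\theta=\phi)\to1$.*

To obtain a rate, put $\eta_n=n^{-3/4}(\log n)^{1/2}$ and consider the following conditions.

**(C3)** $\mathrm E|Z_t|^{3/2}<\infty$.

**(C4)** $F$ has a nonzero absolutely continuous component.

**(C4′)** Either $\phi_p\ne0$, or $\limsup_{|s|\to\infty}|\mathrm Ee^{isZ_t}|<1$.

Condition (C4) admits every density. Condition (C4′) places no restriction on $F$ when the order is exactly $p$.

**Theorem 2.** *Assume (C1)–(C3). Then $d(\hat F_n,F_n)$, and hence $\sup_{K,h}d(\hat F,\tilde F)$, is $O_p(\eta_n)$ under (C4) and $O_p(\eta_n\log n)$ under (C4′).*

The rate $\eta_n$ is optimal, including its logarithm.

**Theorem 3.** *Let the errors be standard normal. There is an absolute constant $c>0$ such that, for any estimators $G_n$ based on $X_{1-p},\dots,X_n$, the set of causal $\phi$ for which $P_\phi\{d(G_n,F_n)\ge c\eta_n\}\to0$ has Lebesgue measure zero.*

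We do not know whether the extra logarithm under (C4′) is necessary.

For a smooth band, take $K$ supported on $[-1,1]$. Let $j_n$ be the largest jump of $\hat F_n$, and choose any data-driven $h>0$ with
$$d(\hat F,\hat F_n)\le j_n+n^{-3/4}.\tag{2.2}$$
Let $L_{1-\alpha}$ be the $(1-\alpha)$-quantile of the Kolmogorov distribution.

**Corollary 1.** *Under (C1) and (C2), $\sqrt n(\hat F_n-F)$ converges weakly in the uniform metric to $\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge. The band $\hat F_n\pm L_{1-\alpha}/\sqrt n$ has asymptotic coverage at least $1-\alpha$. If $F$ is continuous and (2.2) holds, then $\sqrt n(\hat F-F)$ has the same limit, and*
$$P\{F(z)\in\hat F(z)\pm L_{1-\alpha}/\sqrt n\ \text{ for all }z\in\mathbb R\}\to1-\alpha.$$

## 3. Implementation

For given data, $\Delta_n$ takes finitely many values, so its minimum is attained. It is a semialgebraic function of $\theta$ and of the numbers $X_t$, $\mathbf X_t^\circ$ and $w_j(\mathbf X_t)$, so a minimizer can be selected measurably. Exact minimization is unnecessary, since the proofs use only $\Delta_n(\hat\theta)=O_p(1)$. The search is nevertheless combinatorial, and we do not offer a fast algorithm.

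To meet (2.2), start at $h=1$ and halve $h$ until the inequality holds. This terminates: once $2h$ is below the smallest gap between distinct residuals, $d(\hat F,\hat F_n)\le j_n$.

## 4. Examples

After centering, uniform, exponential, gamma and beta errors all give the rate $\eta_n$. So do Pareto errors with tail index above $3/2$, including those with infinite variance. Cantor errors give $\eta_n\log n$ when $\phi_p\neq0$. In each case the SCB is asymptotically exact.

The Yule–Walker estimator $\hat\phi$ cannot deliver these conclusions, however the bandwidth is chosen.

**Proposition 1.** *Assume (C2), let $Z_t+1\sim\chi_1^2$, and let $K$ be symmetric. Then*
$$\sqrt n\,\inf_{h>0}d(F_{n,\hat\phi}*K_h,F)\to_p\infty.$$
*Hence the coverage of the Yule–Walker SCB tends to zero.*

## Appendix: Proofs

### A.1. Preliminaries

Conditions (C1) and (C2) are in force. Positive constants $C,c$ may change from line to line, and "w.h.p." means with probability tending to one. We have $X_t=\sum_{k\ge0}\psi_kZ_{t-k}$ with $\psi_0=1$ and geometrically decaying $\psi_k$ [4]. Thus $\{\mathbf X_t\}$ is ergodic with mean zero. Write $\mathrm E_nf=n^{-1}\sum_tf(\mathbf X_t)$, and let $\mathrm E_Xf$ be the integral of $f$ under the law of $\mathbf X_0$. We often use $Q(g,s\ell)\le\lceil s\rceil Q(g,\ell)$.

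A *filter* is a map $g\mapsto\int g(\cdot+s)\,\sigma(ds)$ on bounded measurable functions, where $\sigma$ is a finite complex measure. Its *norm* is the total variation of $\sigma$, and its *multiplier* is $\int e^{i\omega s}\sigma(ds)$. Filters are determined by their multipliers, which multiply under composition. A filter increases $\|g\|$ and $Q(g,\ell)$ by at most a factor equal to its norm. By Cauchy–Schwarz and Plancherel, a $C^1$ function $m$ supported in $[-\Omega,\Omega]$ is the multiplier of a filter with norm at most
$$C\Omega^{1/2}(\|m\|+\|m'\|).\tag{A.1}$$

Fix an even $C^\infty$ function $\tau$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, with inverse Fourier transform $\check\tau$. Fix an even Schwartz probability density $\kappa$, with $\kappa(0)>0$, whose transform $\hat\kappa$ is supported in $[-1,1]$. Let $\mathcal K$ be its distribution function. Let $\Pi_\Omega$ and $J_\Omega$ be the filters with multipliers $\tau(\omega/\Omega)$ and $\hat\kappa(\omega/\Omega)$.

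The first lemma is a standard smoothing inequality of Esseen's type.

**Lemma A.1.** *For a distribution function $G$ and $\ell\ge1/\Omega$, with constants depending only on $\tau$ and $\kappa$,*
$$Q(G,\ell)\le CQ(J_\Omega G,\ell)\le CQ(\Pi_\Omega G,\ell),$$
$$\|G-J_\Omega G\|+\|G-\Pi_\Omega G\|\le CQ(G,1/\Omega).$$

*Proof.* The first line follows from $Q(G,\ell)\int_{-1}^1\kappa\le Q(J_\Omega G,3\ell)$ and $J_\Omega=J_\Omega\Pi_\Omega$. For the second, integrate $|G(u+s/\Omega)-G(u)|\le(1+|s|)Q(G,1/\Omega)$ against $\kappa$ and $|\check\tau|$. ∎

Let $\mu$ be the law of $\mathbf X_0$ reweighted by $w_0/m_0$, where $m_0=\mathrm E_Xw_0$. It has all moments. Let $\chi$ be its characteristic function.

**Lemma A.2.**

1. *The covariance matrix of $\mu$ is nonsingular.*
2. *If $F$ is continuous, then $|\chi(\xi)|<1$ for $\xi\ne0$.*
3. *Under (C4), $\mu$ has a nonzero absolutely continuous component.*
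4. *Under (C4′), $\sup_{|\xi|\ge\epsilon}|\chi(\xi)|<1$ for every $\epsilon>0$.*

*Proof.* The vector $\mathbf X_0$ is an invertible linear image of $(Z_{-1},\dots,Z_{-p})$ plus an independent vector. Hence $\xi^T\mathbf X_0$ is nondegenerate for $\xi\ne0$, and is continuous if $F$ is. Under (C4), the law of $\mathbf X_0$ has an absolutely continuous component. Since $\mu$ is equivalent to that law, parts 1–3 follow.

For part 4, write $\xi^T\mathbf X_0=\sum_{k\ge1}c_kZ_{-k}$, where $c_k=\sum_i\xi_i\psi_{k-i}$ and $\psi_k=0$ for $k<0$. Put $a_k=\max(|c_k|,\dots,|c_{k+p-1}|)$, so that $a_1\ge c|\xi|$ and $a_k\to0$. If $\varphi$ is the characteristic function of $Z_0$, that of $\mathbf X_0$ is $\chi_X(\xi)=\prod_k\varphi(c_k)$. The second alternative in (C4′) therefore gives $\sup_{|\xi|\ge\epsilon}|\chi_X(\xi)|<1$.

Suppose instead that $\phi_p\ne0$. The recursion $c_k=\sum_l\phi_lc_{k-l}$, valid for $k>p$, can be run backwards. Thus $a_{k+1}\ge\beta a_k$ for a fixed $\beta\in(0,1)$. Choose $s_0>0$ so small that $|\varphi(s)|<1$ for $0<|s|\le s_0$, and that $a_1>s_0$ whenever $|\xi|\ge\epsilon$. The first $a_k$ not exceeding $s_0$ is at least $\beta s_0$. So again $|\chi_X(\xi)|\le\max_{\beta s_0\le|s|\le s_0}|\varphi(s)|<1$.

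Finally, for every $t>0$,
$$1-|\chi(\xi)|^2=\iint\{1-\cos\xi^T(x-x')\}\,\mu(dx)\mu(dx')\ge e^{-2t}\{1-|\chi_X(\xi)|^2-4P(|\mathbf X_0|>t)\}.$$
Take $t$ large. ∎

**Lemma A.3.** *Let $\mathcal E_n$ be the event that*
$$\big|(\mathrm E_n-\mathrm E_X)\big[w_j(x)\mathcal K(n(u+v^Tx))\big]\big|\le n^{-1/3}$$
*for all $0\le j\le p$, $|v|=1$ and $u\in[-\infty,\infty]$. Then $P(\mathcal E_n)\to1$.*

*Proof.* These functions are bounded by $1$ and are $Cn$-Lipschitz in $(x,u,v)$. For $|u|\ge n$ they lie within $C/n$ of their limits at $u=\pm\infty$. The class therefore has a uniform $n^{-1}$-net of size at most $n^C$.

Truncate the moving average after $m=\lceil\log^2n\rceil$ terms. This changes $\mathbf X_t$ by $o(n^{-2})$ in $L^1$, so it changes the averages and expectations by $o_p(n^{-1})$ uniformly. The truncated vectors are i.i.d. within each residue class modulo $m+p$. By Hoeffding's inequality, a deviation above $n^{-1/3}/2$ somewhere on the net has probability at most $n^C\exp\{-cn^{1/3}/(m+p)\}\to0$. ∎

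### A.2. Proof of Theorem 1

We show that $\Delta_n(\phi)$ is bounded in probability. We then show that any two points at which $\Delta_n$ is bounded give nearly the same residual distribution.

**Lemma A.4.** $\Delta_n(\phi)=O_p(1)$.

*Proof.* Write $Z_t=F^{-1}(V_t)$ with $V_t$ i.i.d. uniform. For $g:\mathbb R^p\to[0,1]$, consider the martingale sum
$$W_j(g)=\sum_tw_j(\mathbf X_t)\big[I\{V_t\le g(\mathbf X_t^\circ)\}-g(\mathbf X_t^\circ)\big].$$
Let $N\in[n,2n)$ be a power of two. Put $F^-=\lfloor NF\rfloor/N$ and $F^+=\min(F^-+1/N,1)$. Since $\mathrm E|X_0|<\infty$, w.h.p. every $\mathbf X_t^\circ$ lies in $\mathcal X=n^{-2}\mathbb Z^p\cap[-n,n]^p$.

Let $\mathcal G$ consist of the functions $g^\pm_{z,b}(x)=F^\pm(z+b^Tx)I\{x\in\mathcal X\}$. They are determined by the position of $(z,b)$ relative to the at most $N|\mathcal X|$ hyperplanes $z+b^Tx=F^{-1}(i/N)$ in $\mathbb R^{p+1}$. Hence $|\mathcal G|\le n^C$.

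For martingale differences $|d_t|\le1$ with total conditional variance $V$, Freedman's inequality [10] states that
$$P\Big(\Big|\sum_t d_t\Big|\ge a,\ V\le k\Big)\le2e^{-a^2/(2a+2k)}.$$
Take a union bound over $j$, over $g,g'\in\mathcal G$ and over $k=1,\dots,n$. W.h.p., simultaneously,
$$|W_j(g)-W_j(g')|\le C\Big\{\log n\sum_t|g-g'|(\mathbf X_t^\circ)\Big\}^{1/2}+C\log n.\tag{A.2}$$
For $g_{z,b}(x)=F(z+b^Tx)$, monotonicity then gives
$$|W_j(g_{z,b})-W_j(g^-_{z,b})|\le W_{p+1}(g^+_{z,b})-W_{p+1}(g^-_{z,b})+2\le C\log n.\tag{A.3}$$
So (A.2) extends to all the functions $g_{z,b}$.

Identify numbers in $[0,1]$ with constant functions. Rosenthal's inequality [11, Theorem 2.12] states that $\mathrm E(\sum d_t)^4\le C\mathrm EV^2+C\sum\mathrm Ed_t^4$. It gives
$$\mathrm E|W_j(s)-W_j(s')|^4\le Cn^2|s-s'|^2\quad\text{for }|s-s'|\ge1/N.$$
The largest increment over dyadic intervals of length $2^{-l}\ge1/N$ therefore has mean at most $C\sqrt n\,2^{-l/4}$. Summing over $l$ and using (A.3) yields $\sup_z|W_j(F(z))|=O_p(\sqrt n)$.

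Now use the identity
$$nU_j(\phi;z,b)=W_j(g_{z,b})-n^{-1}\sum_tw_j(\mathbf X_t)\,W_{p+1}\big(F(z+b^T\mathbf X_t^\circ)\big).$$
It shows that the first term of (2.1) is $O_p(1)$. With (A.2) and Jensen's inequality, it also gives
$$|U_j(\phi;z+y,b)-U_j(\phi;z,0)|\le C(\bar\pi\log n/n)^{1/2}+C\log n/n,$$
where
$$\bar\pi=\frac1n\sum_t|F(z+y+b^T\mathbf X_t^\circ)-F(z)|\le Q(F,|y|+|b|)\,\frac1n\sum_t(1+|\mathbf X_t^\circ|).$$
The last average is $O_p(1)$. Also $Q(F,\ell)\le Q(F_n,\ell)+2d(F_n,F)$, and $d(F_n,F)=O_p(n^{-1/2})$. Hence the second term of (2.1) is $O_p(1)$. ∎

Define
$$\nu_n=n^{-1/2}|\mathrm E_nx|+\mathrm E_n\big[|x|\min\{n^{-1/2},\eta_n(1+|x|)^{1/2}\}\big].$$

**Lemma A.5.** *Fix $M$. For all large $n$, on $\mathcal E_n$, any distinct $\theta,\theta'$ with $\Delta_n(\theta),\Delta_n(\theta')\le M$ satisfy*
$$Q(F_{n,\theta},|\theta'-\theta|)\le Cn^{-1/2}.\tag{A.4}$$
*If $F$ is continuous, they also satisfy*
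$$d(F_{n,\theta},F_{n,\theta'})\le C(\nu_n+\eta_n+\gamma_n)\tag{A.5}$$
*for a deterministic sequence $\gamma_n=o(n^{-1/2})$. One may take $\gamma_n=\eta_n$ under (C4), and $\gamma_n=\eta_n\log n$ under (C4′). The constants and the threshold for $n$ depend only on $p,\phi,F,M$.*

*Proof.* Write $\theta'-\theta=rv$ with $r>0$ and $|v|=1$. Put
$$A_0(u)=F_{n,\theta}(ru),\quad B_0(u)=F_{n,\theta'}(ru),\quad A=J_nA_0,\quad B=J_nB_0,$$
$$q=Q(A_0,1)+Q(B_0,1)+n^{-1/2},\qquad\zeta=(q\log n/n)^{1/2}+n^{-1/4}q.$$
Since $q\ge n^{-1/2}$,
$$n^{-1}\le\zeta\le2qn^{-1/4}(\log n)^{1/2}.\tag{A.6}$$
Call a function $e$ *small* if $\|e\|\le C(n^{-1/2}+\zeta)$ and $Q(e,\ell)\le C\zeta(1+\ell)^{1/2}$ for all $\ell$.

*Step 1: relations between $A$ and $B$.* For $\vartheta\in\{\theta,\theta'\}$ and $|b|\le r$, definition (2.1) gives
$$|U_j(\vartheta;ru,0)|\le Mn^{-1/2},\qquad|U_j(\vartheta;ru+rs,b)-U_j(\vartheta;ru,0)|\le M\zeta(2+|s|)^{1/2}.$$
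Thus $e_j(u)=U_j(\theta';ru,0)-U_j(\theta;ru,rv)$ is small. Moreover $\|e_{p+1}\|\le C\zeta$, because $U_{p+1}(\vartheta;z,0)=0$.

The filter $J_n$ makes every distribution function $Cn$-Lipschitz. So replacing $\mathbf X_t^\circ$ by $\mathbf X_t$ in $J_ne_j$ costs at most $C/n$. The indicator terms then cancel, since $Z_t(\theta')=Z_t(\theta)-rv^T\mathbf X_t$. Consequently
$$D_j(u)=\mathrm E_n\big[w_j(x)\{A(u+v^Tx)-B(u)\}\big]\ \text{ is small, and }\ \|D_{p+1}\|\le C\zeta.\tag{A.7}$$

For $j\le p$, define $\bar D_j$ in the same way with $\mathrm E_X$ in place of $\mathrm E_n$. Then
$$(D_j-\bar D_j)(u)=\int\Gamma_j(u-s)\,dA_0(s)+(A-B)(u)\,(\mathrm E_n-\mathrm E_X)w_j,$$
where
$$\Gamma_j(u)=(\mathrm E_n-\mathrm E_X)\big[w_j(x)\{\mathcal K(n(u+v^Tx))-\mathcal K(nu)\}\big].$$
On $\mathcal E_n$ we have $|\Gamma_j|\le2n^{-1/3}$. Also $|\Gamma_j(u)|\le C|u|^{-4}$: use the decay of $\kappa$ when $|x|\le|u|/2$, and that of $w_j$ otherwise. Summing over unit intervals bounds the integral by
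$$Cq\sum_{k\ge1}\min(n^{-1/3},k^{-4})\le Cqn^{-1/4}.$$
For the other term, note that $\mathrm E_nw_0\ge m_0/2$ and
$$\|A-B\|\,\mathrm E_nw_0\le\|D_0\|+q\sup_x\{w_0(x)(1+|x|)\}\le Cq.$$
Hence $\|D_j-\bar D_j\|\le C\zeta$, so $\bar D_j$ is small.

Let $Y$ have the law of $v^Tx$ under $\mu$, and define the filters
$$Sg(u)=\mathrm E_\mu g(u+Y),\quad S^*g(u)=\mathrm E_\mu g(u-Y),\quad Tg(u)=\mathrm E_\mu[(Y-\mathrm E_\mu Y)g(u+Y)].$$
Then $m_0(SA-B)=\bar D_0$ and $m_0TA=\sum_{j=1}^pv_j\bar D_j-(\mathrm E_\mu Y)\bar D_0$. Interchanging $\theta$ and $\theta'$ swaps $A$ with $B$ and replaces $v$ by $-v$. Therefore
$$SA-B,\qquad S^*B-A,\qquad TA\qquad\text{are small.}\tag{A.8}$$

*Step 2: low frequencies.* The multiplier of $T$ is $i\omega k(\omega)$, where
$$k(\omega)=\int_0^1\mathrm E_\mu[(Y-\mathrm E_\mu Y)Ye^{is\omega Y}]\,ds.$$
Uniformly in $v$, we have $\|k'\|\le C$ and, by Lemma A.2, $k(0)=\operatorname{Var}_\mu Y\ge c$. Choose $\omega_0\in(0,1]$, independent of $v$, with $|k|\ge c/2$ on $[-2\omega_0,2\omega_0]$. Put $\Pi=\Pi_{\omega_0}$.

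The derivative $(\Pi A)'$ is obtained from $TA$ by the filter with multiplier $\tau(\omega/\omega_0)/k(\omega)$. This filter has bounded norm by (A.1), so $(\Pi A)'$ is small. Two applications of Lemma A.1 give
$$Q(A_0,1)\le CQ(A,1/\omega_0)\le CQ(\Pi A,1/\omega_0)\le C(n^{-1/2}+\zeta).$$
By symmetry the same holds for $B_0$, so $q\le C(n^{-1/2}+\zeta)$. By (A.6), the term $C\zeta$ can be absorbed into the left side. Hence $q\le Cn^{-1/2}$, which proves (A.4). It also gives $\zeta\le C\eta_n$ and
$$\|(\Pi A)'\|\le Cn^{-1/2},\qquad Q((\Pi A)',\ell)\le C\eta_n(1+\ell)^{1/2}.\tag{A.9}$$

*Step 3: high frequencies.* Assume now that $F$ is continuous. Put $H_\Omega=A-\Pi_\Omega A$ and $H=H_{\omega_0}$. We show that $\|H\|\le C\gamma_n$.

The filter $R=S^*S$ has norm $1$ and multiplier $|\chi(\omega v)|^2$. By (A.8), the function
$$e=A-RA=-S^*(SA-B)-(S^*B-A)$$
is small. Hence, uniformly in $\Omega\ge\omega_0$,
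$$\|H_\Omega-RH_\Omega\|=\|e-\Pi_\Omega e\|\le\int|\check\tau(s)|\,Q(e,|s|/\Omega)\,ds\le C\eta_n.\tag{A.10}$$

For $\Omega\ge2$ we have $H=\Pi_\Omega H+H_\Omega$. The first summand is obtained from $H-RH$ by the filter with multiplier
$$\frac{\tau(\omega/\Omega)\{1-\tau(2\omega/\omega_0)\}}{1-|\chi(\omega v)|^2}.$$
On the support of the numerator, the denominator is bounded away from zero uniformly in $v$, by Lemma A.2 and compactness. So (A.1) gives
$$\|\Pi_\Omega H\|\le C_\Omega\eta_n.\tag{A.11}$$
For the second summand, use Lemma A.1, the identity $\Pi_\Omega A=\Pi A+\Pi_\Omega H$, and (A.9):
$$\|H_\Omega\|\le CQ(\Pi_\Omega A,1/\Omega)\le C(n^{-1/2}/\Omega+C_\Omega\eta_n).$$
Here $C$ does not depend on $\Omega$. The claim follows with
$$\gamma_n=\inf_{\Omega\ge2}(n^{-1/2}/\Omega+C_\Omega\eta_n)=o(n^{-1/2}).$$

Under (C4), let $f$ be the density of the absolutely continuous part of $\mu$, and let $a=\int f>0$. Since $\Pi_{\Omega/2}H_\Omega=0$,
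$$\int H_\Omega(u+v^Tx)f(x)\,dx=\iint H_\Omega(u+v^Tx)\{f(x)-f(x-2sv/\Omega)\}\check\tau(s)\,ds\,dx.$$
Translation is continuous in $L^1$. So for one sufficiently large $\Omega$, independent of $v$ and $n$, this is at most $(a/2)\|H_\Omega\|$ in absolute value. The singular part of $\mu$ has mass $1-a$, so
$$\|RH_\Omega\|\le\|SH_\Omega\|\le(1-a/2)\|H_\Omega\|.$$
Now (A.10) gives $\|H_\Omega\|\le C\eta_n$, and (A.11) gives $\|H\|\le C\eta_n$.

Under (C4′), choose $\rho\in(0,1)$ with $|\chi(\xi)|\le\rho$ for $|\xi|\ge\omega_0$. The function $R^lH$ is obtained from $A_0$ by the filter with multiplier
$$|\chi(\omega v)|^{2l}\{1-\tau(\omega/\omega_0)\}\hat\kappa(\omega/n).$$
By (A.1), $\|R^lH\|\le C\sqrt n\,l\rho^{2l-1}$. This is at most $1/n$ when $l$ is a sufficiently large multiple of $\lceil\log n\rceil$. Telescoping (A.10) gives $\|H-R^lH\|\le Cl\eta_n$. Thus $\|H\|\le C\eta_n\log n$.

*Step 4: conclusion.* By the definition in (A.7),
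$$B(u)-A(u)=\mathrm E_n\{A(u+v^Tx)-A(u)\}-D_{p+1}(u).$$
By (A.9),
$$|\Pi A(u+y)-\Pi A(u)-y(\Pi A)'(u)|\le C|y|\min\{n^{-1/2},\eta_n(1+|y|)^{1/2}\}.$$
Substituting $A=\Pi A+H$ therefore gives $\|A-B\|\le C(\nu_n+\eta_n+\gamma_n)$.

It remains to undo the smoothing. By Lemma A.1 and (A.9),
$$\|A_0-A\|\le CQ(A,1/n)\le C(n^{-3/2}+\|H\|)\le C(\eta_n+\gamma_n).$$
By symmetry, the same bound holds for $\|B_0-B\|$. Since $d(F_{n,\theta},F_{n,\theta'})=\|A_0-B_0\|$, this proves (A.5). ∎

*Proof of Theorem 1.* Fix $\epsilon>0$. By Lemmas A.3 and A.4, there is an $M$ such that $\mathcal E_n$ occurs and $\Delta_n(\hat\theta),\Delta_n(\phi)\le M$ with probability at least $1-\epsilon$, for large $n$. On this event either $\hat\theta=\phi$, or Lemma A.5 applies with $\theta=\phi$ and $\theta'=\hat\theta$.

If $F$ has an atom of mass $a$, then w.h.p. $Q(F_n,r)\ge a/2$ for all $r>0$. This contradicts (A.4), so $P(\hat\theta=\phi)\to1$.

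If $F$ is continuous, use (A.5). The ergodic theorem gives $\mathrm E_nx\to0$. Dominated convergence gives
$$\mathrm E\big[|\mathbf X_0|\min\{1,\sqrt n\,\eta_n(1+|\mathbf X_0|)^{1/2}\}\big]\to0.$$
Hence $\nu_n=o_p(n^{-1/2})$. The statement about kernels follows from (1.1). ∎

### A.3. Proofs of Theorem 2 and Corollary 1

If $F$ has an atom, Theorem 2 follows from Theorem 1. Otherwise, by (A.5), it suffices to show $\nu_n=O_p(\eta_n)$. The second term of $\nu_n$ has this order because $\mathrm E|\mathbf X_0|^{3/2}<\infty$. For the first, the von Bahr–Esseen inequality [19] gives $\mathrm E|\sum_{t=1}^nZ_t|^{3/2}\le2n\mathrm E|Z_0|^{3/2}$. Minkowski's inequality and $\sum|\psi_k|<\infty$ then yield $|\mathrm E_nx|=O_p(n^{-1/3})$. This proves Theorem 2.

The claims about $\hat F_n$ in Corollary 1 follow from Theorem 1 and Donsker's theorem. For continuous $F$, the jumps of $F_n$ almost surely equal $1/n$, so $j_n\le1/n+2d(\hat F_n,F_n)$. By (2.2),
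$$d(\hat F,F_n)\le3d(\hat F_n,F_n)+2n^{-3/4}=o_p(n^{-1/2}).$$
This gives the claims about $\hat F$. ∎

### A.4. Proof of Theorem 3

Fix a causal $\phi$ and put $\theta_n=\phi+(n^{-1/2},0,\dots,0)^T$. Let $\Phi$ be the standard normal distribution function and let $c=\Phi'(2)/64$. We first show that
$$P_\phi\{d(F_{n,\theta_n},F_{n,\phi})\ge2c\eta_n\}\to1.\tag{A.12}$$

Let $\beta=\mathrm E|X_0|\ge\mathrm E|Z_0|>1/2$. Define the predictable variables
$$x_t=n^{-1/2}X_{t-1}\,I\Big\{|X_{t-1}|\le n^{1/8},\ \sum_{s=1}^t|X_{s-1}|\le2\beta n\Big\}.$$
W.h.p. all these indicators equal $1$. Put $m=\lfloor n^{1/4}\rfloor$ and $\lambda=\{\log n/(16\beta\sqrt n)\}^{1/2}$. For $1\le i\le m$, let
$$\xi_{ti}=I\{Z_t\le i/m+x_t\}-I\{Z_t\le i/m\},\qquad\Lambda_i=\prod_{t=1}^n\frac{e^{\lambda\xi_{ti}}}{\mathrm E(e^{\lambda\xi_{ti}}\mid\mathcal F_{t-1})},$$
where $\mathcal F_t=\sigma(Z_s:s\le t)$. Then $\mathrm E\Lambda_i=1$.

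Given $\mathcal F_{t-1}$, the variables $\xi_{t1},\dots,\xi_{tm}$ have a common sign, and at most one is nonzero. Their exponentials are therefore negatively correlated, so $\mathrm E\Lambda_i\Lambda_k\le1$ for $i\ne k$. For large $n$, the $t$th factor of $\Lambda_i$ has conditional second moment at most $1+\lambda^2|x_t|$. Since $\sum|x_t|\le2\beta\sqrt n$, this gives $\mathrm E\Lambda_i^2\le n^{1/8}$. Thus $m^{-1}\sum_i\Lambda_i\to1$ in $L^2$, and w.h.p. $\Lambda_i\ge1/2$ for some $i$.

Put $\pi_{ti}=\Phi(i/m+x_t)-\Phi(i/m)$. Uniformly in $t$ and $i$,
$$\log\mathrm E(e^{\lambda\xi_{ti}}\mid\mathcal F_{t-1})=\lambda\pi_{ti}+\{1/2+o(1)\}\lambda^2|\pi_{ti}|.$$
Uniformly in $i$, we also have
$$\sum_t\pi_{ti}=\Phi'(i/m)\sum_tx_t+O\Big(\sum_tx_t^2\Big)=O_p(1),\qquad\sum_t|\pi_{ti}|\ge\Phi'(2)\beta\sqrt n\,\{1+o_p(1)\}.$$
Since $\lambda^2\sqrt n\to\infty$, it follows that w.h.p.
$$\max_i\sum_t\xi_{ti}\ge\tfrac14\Phi'(2)\beta\lambda\sqrt n\ge2cn\eta_n.$$
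This proves (A.12).

Put $p_n(\theta)=P_\theta\{d(G_n,F_{n,\theta})\ge c\eta_n\}$. The Kullback–Leibler divergence $\mathrm{KL}$ between the laws of the sample under $\phi$ and $\theta_n$ tends to $\mathrm EX_0^2/2$. For every event $E$, the Bretagnolle–Huber inequality [18, Lemma 2.6] gives $P_\phi(E)+P_{\theta_n}(E^c)\ge e^{-\mathrm{KL}}/2$. Take $E=\{d(G_n,F_{n,\theta_n})<c\eta_n\}$ and use (A.12). We obtain
$$\liminf_n\{p_n(\phi)+p_n(\theta_n)\}>0\quad\text{for every causal }\phi.\tag{A.13}$$

If the theorem were false, then $p_n\to0$ on some compact set $\Theta$ of positive measure. Bounded convergence gives $\int_\Theta p_n(\phi)\,d\phi\to0$. Continuity of translation in $L^1$, applied to the indicator of $\Theta$, then gives $\int_\Theta p_n(\theta_n)\,d\phi\to0$. By Fatou's lemma, this contradicts (A.13). ∎

### A.5. Proof of Proposition 1

We have $F(-1)=0$, and symmetry of $K$ gives $(F_{n,\hat\phi}*K_h)(-1)\ge F_{n,\hat\phi}(-1)/2$. It suffices to show that $\sqrt nF_{n,\hat\phi}(-1)\to_p\infty$.

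For each unit vector $v$, the variable $v^T\mathbf X_0$ is centered and nondegenerate. By compactness of the sphere, there are $c>0$ and finitely many bounded sets $E_i$, with $P(\mathbf X_0\in E_i)>0$, such that every unit $v$ satisfies $v^Tx\ge c$ throughout some $E_i$.

The vector $\sqrt n(\hat\phi-\phi)$ has a nondegenerate normal limit [4, Theorem 8.1.1]. So w.h.p. $c|\hat\phi-\phi|\ge n^{-2/3}$, and then
$$nF_{n,\hat\phi}(-1)\ge\min_i\sum_tI\{\mathbf X_t\in E_i\}\,I\{Z_t\le-1+n^{-2/3}\}.$$
Here $F(-1+n^{-2/3})\asymp n^{-1/3}$. By the ergodic theorem, each sum has a compensator of exact order $n^{2/3}$, while its martingale part has variance $O(n^{2/3})$. Hence w.h.p. $\sqrt nF_{n,\hat\phi}(-1)\ge cn^{1/6}$. ∎

## References

[1] Bai, J. (1994). Weak convergence of the sequential empirical processes of residuals in ARMA models. *Ann. Statist.* **22** 2051–2061.

[2] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

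[3] Boldin, M. V. (1983). Estimation of the distribution of noise in an autoregression scheme. *Theory Probab. Appl.* **27** 866–871.

[4] Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

[5] Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica* **70** 2035–2051.

[6] Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.* **42** 1598–1634.

[7] Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[8] Davis, R. A. and McCormick, W. P. (1989). Estimation for first-order autoregressive processes with positive or bounded innovations. *Stochastic Process. Appl.* **31** 237–250.

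[9] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

[10] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[11] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[12] Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* 299–319. Cambridge Univ. Press.

[13] Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd ed. Springer.

[14] Koul, H. L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.* **22** 540–562.

[15] Koul, H. L. and Zhu, Z. (1995). Bahadur–Kiefer representations for GM-estimators in autoregression models. *Stochastic Process. Appl.* **57** 167–189.

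[16] Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. *Ann. Statist.* **27** 237–261.

[17] Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica* **51** 305–320.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[19] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[20] Wang, J., Liu, R., Cheng, F. and Yang, L. (2014). Oracally efficient estimation of autoregressive error distribution with simultaneous confidence band. *Ann. Statist.* **42** 654–668.
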